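# Learning from Corrupted Feedback without Knowing the Budget: The Regret Frontier for General Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reinforcement learning with human feedback (RLHF) under adversarial label flips typically require a bound on the number of flips. Without one, regret under few corruptions must be traded against regret under many. This paper determines the trade-off for every finite class of rewards and dynamics, and for objectives that include static conditional value-at-risk (CVaR). We define a one-round attack value $\Phi$ and show that a single algorithm can guarantee regret $R(C)$ under every budget $C$ if and only if
$$R(C)\ge\Phi\big(R(c);c,C\big)\qquad\text{for all }c\le C,$$
up to an additive evaluation term and factors logarithmic in the class size and the number of episodes $K$. Hence guarantees that can be met two budgets at a time can be met all at once. For convex classes with an expected-reward objective, the number of decisions replaces the class size. We also compute two frontiers for $d$-dimensional linear rewards at CVaR level $\alpha$. With clean regret $d\sqrt{K/\alpha}$, order $\sqrt{\alpha K}$ flips force linear regret on orthogonal actions, whereas the threshold on the Euclidean ball is $(\alpha K)^{3/4}$, up to logarithms.

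## I. Introduction

RLHF fits a reward to human comparisons and optimizes a policy against it, so a few false labels can misdirect the policy. Ni and Lai [1] quantified this effect for static CVaR with linear rewards. Their adversary is *strong*: it acts after seeing the executed policy and the clean label. With at most $C$ flips in $K$ episodes, they obtain regret
$$\widetilde O\Big(\frac d\kappa\sqrt{\frac K\alpha}+\frac{dC}{\kappa\alpha}\Big),$$
where $d$ is the dimension, $\alpha$ is the risk level, and $\kappa$ bounds the slope of the preference link from below.

Their algorithm takes $C$ as an input, as do the rate-optimal algorithms for strongly corrupted bandits. An attacker does not announce this number, and in general it cannot be estimated. A learner with small regret rarely tries actions that look bad, so an adversary can cheaply falsify all such trials and leave data that look clean.

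With an unknown budget, the object to determine is therefore the set of functions $C\mapsto R(C)$ that one algorithm can guarantee. We call the lower boundary of this set the *regret frontier*. To our knowledge, it has been studied only for particular bandit families.

**Our contribution:** We characterize the frontier for general model classes. The setting allows nonlinear rewards, unknown dynamics, corrupted trajectories, and risk-sensitive objectives.

1. *One attack is the only obstruction.* The adversary imitates a fixed source of data that has two explanations. The first needs only $c$ corruptions, so the learner cannot spend more than $R(c)$ on exploration. The second needs $C$ corruptions and hides a better policy. The resulting loss $\Phi(R(c);c,C)$ is a lower bound on $R(C)$ (Theorem V.4). Our algorithm, *Audit-or-Certify*, attains every $R$ that respects these bounds (Theorem V.2).
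2. *The bounds match.* Above an evaluation term, which for CVaR has order $(\sqrt{K/\alpha}+C/\alpha)/\kappa$, the gap is $O(L\log^2K)$, where $L$ is logarithmic in the class size. With known dynamics or corruptible trajectories, it is $O(\log^2K)$ for budgets above $\sqrt{KL}$. For convex classes with expected rewards, $L$ is logarithmic in the number of decisions (Theorem VI.1).
3. *Two budgets suffice, but both may have to be positive.* Pairwise attainability implies joint attainability up to these factors (Corollary V.5). Comparing each budget only with the clean case can miss a polynomial obstruction (Proposition V.6).
4. *Geometry changes the frontier.* On the Euclidean ball, clean regret $\rho$ is compatible with regret $\widetilde O(\rho+dC^2/(\alpha^2\rho))$ for all $C$, and this is optimal. On orthogonal actions, regret becomes linear at $C\asymp\alpha\rho/d$ (Theorem VII.1).

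**Related work:** For *strong corruption with a known budget*, additive bounds exist for linear, generalized linear, and dueling bandits [2]–[7] and under eluder-type conditions [8]. For an *unknown budget*, Bogunovic et al. [2] show that small clean regret can force linear regret under attack. He et al. [3] locate the worst-case threshold for linear bandits at the clean regret divided by $d$, and Theorem VII.1(b) is the CVaR version of their result. Lipschitz and multi-armed bandits are treated in [9], [10]. Adaptation is much cheaper against a *weak adversary*, which commits before seeing the action [11], [12].

The *decision-estimation coefficient* characterizes clean regret up to estimation complexity [13], [14], and Chen and Rakhlin [15] extend it to Huber contamination at a fixed rate. We take from this work the use of reference models and the separation of forecasting from decision making. Our designs resemble the allocations of Graves and Lai [16], and the two-budget condition parallels the between-class modulus of adaptive estimation [17]. Clipped tests are due to Huber [18]. Splitting a discrepancy into total-variation and Hellinger parts appears in private testing [19]. Our forecaster uses the minimax construction of Vovk and Shafer [20].

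**Outline:** Sections II and III give the notation, the model, and the attack value. Section IV describes the algorithm, and Section V states the upper and lower bounds. Section VI treats convex classes, Section VII computes two frontiers, and Section VIII concludes.

## II. Preliminaries

We write $\lesssim$ for inequality up to a universal constant, and $\widetilde O$ hides logarithmic factors. For a function $f$ and a distribution $p$ on its domain, $f(p)$ is the mean of $f$ under $p$. The Hellinger distance is defined by $D_{\rm H}^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$, so that $\frac12\|p-q\|_1\le D_{\rm H}(p,q)$.

### A. Static CVaR

For $\alpha\in(0,1]$ and a random variable $X\in[-\frac12,\frac12]$ with distribution function $G$, the lower-tail CVaR has the standard representations [21]
$$\operatorname{CVaR}_\alpha(X)=\min_{0\le\zeta\le1/\alpha,\ \mathbb E\zeta=1}\mathbb E[\zeta X]=-\frac12+\int_{-1/2}^{1/2}\Big(1-\frac{G(t)}\alpha\Big)^+dt.\tag{1}$$

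### B. A Divergence for Corrupted Data

For $L\ge1$, $C\ge0$, and distributions $p,q$ on a finite set, let
$$h_{L,C}(p,q)=\sum_o\frac{(p(o)-q(o))^2}{L(p(o)+q(o))+C|p(o)-q(o)|},\qquad \frac00:=0.$$

An observation will be a pair $(x,y)$ in which only $y$ can be corrupted. For a law $P$ of such a pair, $P_X$ is the law of $x$ and $P_x$ is the law of $y$ given $x$, taken to be uniform if $P_X(x)=0$. Define
$$D_{L,C}(P,Q)=h_{L,0}(P_X,Q_X)+\mathbb E_{x\sim P_X}\,h_{L,C}(P_x,Q_x).$$

**Lemma II.1 (Corruption and noise).**

(a) With $h=h_{L,C}(p,q)$, we have $(L+C)h\le\|p-q\|_1\le Ch+\sqrt{2Lh}$.

(b) With $D=D_{L,C}(P,Q)$, there is a law $P'$ such that $P'_X=P_X$, $\|P-P'\|_1\le4CD$, and $D_{\rm H}^2(P',Q)\le4LD$.

In part (b), an adversary pays for the move from $P$ to $P'$, and sampling noise hides the rest.

## III. Model and Problem Formulation

### A. Models, Values, and Preference Feedback

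The decision set $\Pi$ and the observation set $\mathcal X\times\mathcal Y$ are finite. A *kernel* $M$ assigns an observation law $M(\pi)$ to each decision $\pi$. The learner knows a class $\mathcal M$ of kernels, called models, that contains the truth $M^\star$.

A *reference* is any kernel, whether or not it lies in $\mathcal M$. If all models share the law of $x$ under each decision, we say that $x$ has *known law*, and we require references to share it too. We abbreviate $D_{L,C}(M,Q;\pi)=D_{L,C}(M(\pi),Q(\pi))$.

The value of $\pi$ under a kernel $M$ is $J_M(\pi)=F_\pi(M(\pi))$, where $F_\pi$ is a known functional with values in $[0,1]$. Let $\pi_M$ maximize $J_M$, and put $J_M^\star=J_M(\pi_M)$ and $g_M=J_M^\star-J_M$.

**Assumption III.1 (Values can be estimated).** There are constants with $1\le\ell_2\le2\ell_1$ such that, for all $\pi,P,Q$,
$$|F_\pi(P)-F_\pi(Q)|\le\min\{\ell_1\|P-Q\|_1,\ \ell_2D_{\rm H}(P,Q)\}.$$

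This assumption is in force throughout. Define the *evaluation term*
$$\mathsf{Ev}_L(C)=\ell_2\sqrt{KL}+\ell_1C.$$
Lemma II.1(b) and the inequality $2\sqrt D\le\sqrt K(D+1/K)$ give
$$|J_M(\pi)-J_Q(\pi)|\le4\,\mathsf{Ev}_L(C)\Big(D_{L,C}(M,Q;\pi)+\frac1K\Big).\tag{2}$$

In fixed-reference CVaR-RLHF [1], decisions are policies, for example all deterministic history-dependent ones. A model consists of dynamics and a trajectory reward $r(\tau)\in[-\frac12,\frac12]$, measured relative to a fixed comparison trajectory. The learner sees $\tau$ and a Bernoulli label with mean $\sigma(r(\tau))$, where the known link satisfies $\sigma'\ge\kappa>0$ on this interval. The value is $\frac12+\operatorname{CVaR}_\alpha(r(\tau))$.

**Proposition III.2 (CVaR-RLHF).** For arbitrary dynamics and rewards, this problem satisfies Assumption III.1 with $\ell_1=2/(\kappa\alpha)$ and $\ell_2=4/(\kappa\sqrt\alpha)$.

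Taking $x=\tau$ and $y$ equal to the label covers both the known-transition and the unknown-transition settings of [1]. Taking $x$ constant and $y=(\tau,\text{label})$ lets the adversary forge trajectories as well.

### B. Adversarial Corruption

In episode $k$, the learner selects $\pi_k$, and $(x_k,y_k)\sim M^\star(\pi_k)$ is drawn afresh. The adversary knows $M^\star$ and the algorithm. It sees the past and $(\pi_k,x_k,y_k)$, but not the learner's current private randomness, and it chooses $\tilde y_k$. The learner observes $(x_k,\tilde y_k)$. Episode $k$ is *corrupted* if $\tilde y_k\ne y_k$. The learner receives no bound on the number of corrupted episodes.

### C. Regret Formulation

Let $\operatorname{Regret}(K)=\sum_{k=1}^Kg_{M^\star}(\pi_k)$. A *profile* is a nondecreasing function $R:\{0,\dots,K\}\to(0,\infty)$.

An algorithm *meets $R$ at $C$* if $\operatorname{Regret}(K)\le R(C)$ with probability at least $4/5$, for every model and every adversary that corrupts at most $C$ episodes. The profile is *attainable* if one algorithm meets it at every $C$. An algorithm with expected regret at most $R$ meets $5R$, so our lower bounds also apply in expectation.

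### D. The Attack Value

Fix $L\ge1$, a reference $Q$, and real numbers $n,\rho>0$. A set $\mathcal N\subseteq\mathcal M$ is *$C$-masked* at $(Q,n,\rho)$ if some finitely supported prior $\mu$ on $\mathcal N$ satisfies
$$\mathbb E_{M\sim\mu}\,D_{L,C}(M,Q;\pi)\le\frac1n+\frac{g_Q(\pi)}\rho\qquad\text{for all }\pi\in\Pi.\tag{3}$$
Over any $n$ decisions whose total regret under $Q$ is at most $\rho$, the right side sums to at most two. Such a run gathers only a constant amount of evidence against $\mathcal N$.

The *attack value* is
$$\Phi_L(\rho;c,C)=\sup\left\{n\Delta:\ \begin{array}{l}\mathcal M\text{ is }c\text{-masked at }(Q,n,\rho),\\ \{M\in\mathcal M:J_M^\star\ge J_Q^\star+\Delta\}\text{ is }C\text{-masked at }(Q,n,\rho)\end{array}\right\}.$$
The supremum ranges over references $Q$, $n\in(0,K]$, and $\Delta>0$, and it is zero if no triple is feasible. For a fixed triple, each condition is a linear feasibility problem about a single episode.

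A profile is *$L$-compatible* if
$$\Phi_L(R(c);c,C)\le R(C)\qquad\text{for all }c\le C.\tag{4}$$
Since $\Phi_L$ is nonincreasing in $\rho$, any profile above a compatible one is compatible.

## IV. The Audit-or-Certify Algorithm

Let $\mathcal G=\{0,1,2,4,\dots\}\cap[0,K]$ and $m=|\mathcal G|=\lfloor\log_2K\rfloor+2$. For a finite class, the algorithm keeps one *tester* for each pair $i=(M,c)\in\mathcal I=\mathcal M\times\mathcal G$. We call $c$ the tester's budget. Its weight $w_i$ is used for forecasting, and its load $\Lambda_i$ records the evidence against the pair. *Epoch* $j$ consists of the episodes $2^j\le k<2^{j+1}$.

**Algorithm 1 (Audit-or-Certify).** The inputs are $L$ and an $L$-compatible profile $R$. Initially $w_i=1$ and $\Lambda_i=0$. In episode $k$ of epoch $j$:

1. **Replay.** Let $\bar p_k$ be the average of the distributions $p_t$ used in epoch $j-1$, chosen arbitrarily if $j=0$. Set $n_k=2^j/(800m)$.
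2. **Budget estimate.** Let $\hat c_k$ be the smallest $c\in\mathcal G$ with $\min_M\Lambda_{(M,c)}\le40$, or $\max\mathcal G$ if there is none.
3. **Design.** For each reference $Q$, take $\nu^Q$ from Lemma IV.1 with $(n,c)=(n_k,\hat c_k)$. Set $p^Q=\frac78\nu^Q+\frac18\bar p_k$.
4. **Forecast.** Take the bets $\beta_i^Q$ from Lemma IV.2, and draw $Q_k$ from the law in Lemma IV.3. Set $\nu_k=\nu^{Q_k}$ and $p_k=p^{Q_k}$.
5. **Execution.** Play $\pi_k\sim p_k$ and observe $(x_k,\tilde y_k)$.
6. **Update.** For each $i=(M,c)$, multiply $w_i$ by $\beta_i^{Q_k}(\pi_k,x_k,\tilde y_k)$, and add $D_{L,c}(M,Q_k;p_k)$ to $\Lambda_i$.

### A. Why Audit?

While $c$ corruptions can explain the data, the learner may spend only about $R(c)$ on exploration. It may spend more once it has proved that the budget exceeds $c$. Compatibility ensures that it can always afford progress toward either this proof or a proof that no much better decision exists.

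**Lemma IV.1 (Audit or certificate).** Let $R$ be $L$-compatible. For every reference $Q$, every $n\in(0,K]$, and every $c\in\mathcal G$, there is a distribution $\nu$ on $\Pi$ with $g_Q(\nu)\le R(c)/n$ that has one of the following properties.

- *Audit:* $D_{L,c}(M,Q;\nu)\ge1/n$ for every $M\in\mathcal M$.
- *Certificate:* $D_{L,C}(M,Q;\nu)\ge1/(mn)$ for every $C\in\mathcal G$ with $C\ge c$ and every $M\in\mathcal M$ with $J_M^\star>J_Q^\star+R(C)/n$.

Either design can be costly when the forecast is too pessimistic. The replay step limits this cost, because a forecast that undervalues the previous epoch's decisions is exposed by playing them.

### B. Bets and Forecasts

A *$c$-bet against $Q$* is a function $\beta:\Pi\times\mathcal X\times\mathcal Y\to[\frac12,2]$ such that, for all $\pi,x,y,y'$,
$$\mathbb E_{Q(\pi)}\,\beta(\pi,\cdot)=1,\qquad\beta(\pi,x,y)\le e^{L/(2(L+c))}\,\beta(\pi,x,y').\tag{5}$$
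The first condition makes the bet fair under $Q$. The second caps the effect of one corruption.

**Lemma IV.2 (Stable bets).** For all $M,Q,c$, there is a $c$-bet $\beta^Q_{(M,c)}$ against $Q$ such that, for every $\pi$,
$$\mathbb E_{M(\pi)}\big[1/\beta^Q_{(M,c)}(\pi,\cdot)\big]\le1-\frac L{20}D_{L,c}(M,Q;\pi).$$

**Lemma IV.3 (Balanced forecast).** Fix finitely many positive weights $w_i$. Suppose that each reference $Q$ is assigned a distribution $p^Q$ and bets $\beta_i^Q$ against $Q$. Then there is a finitely supported law of $Q$ such that, for every reference $P$,
$$\mathbb E_Q\,\mathbb E_{\pi\sim p^Q}\,\mathbb E_{P(\pi)}\sum_iw_i\beta_i^Q(\pi,\cdot)\le\Big(1+\frac1K\Big)\sum_iw_i.$$

## V. Regret Analysis for Finite Classes

We first control the forecasts and the regret, and then give the matching attack. The proofs are in Appendix B. In the next two statements, $C$ is the realized number of corrupted episodes.

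Define the *gain* of tester $i$ in episode $k$ by
$$\Gamma_{k,i}=1-\mathbb E_{\pi\sim p_k}\mathbb E_{M^\star(\pi)}\big[1/\beta_i^{Q_k}(\pi,\cdot)\big].$$

**Lemma V.1 (Forecasting for all budgets).** Let $\delta\in(0,1)$ and $L\ge2\log(5|\mathcal I|/\delta)$. Suppose that each tester with budget $c$ uses $c$-bets. With probability at least $1-2\delta/3$, every tester with budget at least $C/2$ satisfies $\sum_{k\le K}\Gamma_{k,i}\le2L$.

**Theorem V.2 (Compatible profiles are attained).** Let $\mathcal M$ be finite, let $L\ge2\log(5m|\mathcal M|/\delta)$, and let $R$ be $L$-compatible. Against every adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\operatorname{Regret}(K)\lesssim m^2R(C)+\mathsf{Ev}_L(C).$$

For the converse, fix an algorithm, and let $\mathbb Q$ be the law of its run when observations are drawn from a reference $Q$.

**Lemma V.3 (Imitation).** Fix a model $M$, an integer $B\ge0$, and $\lambda\in(0,\frac12]$. There is an adversary that corrupts at most $B$ episodes and has the following property. Let $T\le K$ be a stopping time of the decision sequence. Let $\mathcal E$ be an event determined by $\pi_1,\dots,\pi_T$ on which $\sum_{k\le T}D_{1,B}(M,Q;\pi_k)\le\lambda$. Then, under $M$ and this adversary,
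$$\mathbb P(\mathcal E)\ge\mathbb Q(\mathcal E)-2\lambda-2\sqrt\lambda.$$

**Theorem V.4 (Two-budget lower bound).** Let $\mathcal M$ be any class, and put $\bar R=2^{18}(R+\mathsf{Ev}_1)$. If some algorithm meets $R$ at both $c$ and $C$, where $c\le C$, then
$$\Phi_1(\bar R(c);c,C)\le\bar R(C).$$

The two theorems combine into the characterization.

**Corollary V.5 (The regret frontier).** Let $\mathcal M$ be finite, let $L=2\log(5m|\mathcal M|/\delta)$, and let $R\ge\mathsf{Ev}_1$ be a profile. Each statement implies the next.

1. $R$ is attainable.
2. For every $c\le C$, some algorithm meets $R$ at both $c$ and $C$.
3. $2^{19}R$ is $1$-compatible.
4. One algorithm has $\operatorname{Regret}(K)\lesssim Lm^2R(C)$ with probability at least $1-\delta$, under every budget $C$.

If $x$ has known law and $C_0=\lceil\sqrt{KL}\rceil\le K$, statement 3 also yields an algorithm with $\operatorname{Regret}(K)\lesssim m^2R(\max\{C,C_0\})$.

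A known budget corresponds to the diagonal $c=C$ in (4), so the off-diagonal conditions are the price of not knowing it. This price can vanish. If all models have the same optimal value, the second set in the definition of $\Phi_L$ is either empty or all of $\mathcal M$. Then $\Phi_L(\rho;c,C)=\Phi_L(\rho;c,c)$, and only the diagonal matters.

In general, however, the diagonal and the conditions with $c=0$ do not suffice.

**Proposition V.6 (Comparison with the clean case is not enough).** For each fourth power $K$, there is a problem with $2K$ models and $\ell_1=\ell_2=1$ that has both of the following properties.

(a) For each $C$, some algorithm has regret $O(\sqrt K)$ without corruption and $O(\sqrt K+C)$ under $C$ corruptions, with probability at least $4/5$.

(b) Guaranteeing regret $o(K^{3/4})$ under $K^{1/4}$ corruptions forces regret $\Omega(K)$ under $K^{3/4}$ corruptions.

## VI. Extension to Convex Classes

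Discretizing a nonparametric class can make $\log|\mathcal M|$ polynomial in $K$. For convex classes this loss is avoidable, because one bet can serve a whole convex set of models.

**Theorem VI.1 (Convex classes).** Let $\mathcal M$ be compact and convex, and let $F_\pi(P)=\mathbb E_Pf_\pi(x,y)$ for known functions $f_\pi$ with values in $[0,1]$. Then Theorem V.2 and Corollary V.5 hold for a variant of Algorithm 1, with $\ell_1=\ell_2=1$ and with $|\mathcal M|$ replaced by $2K|\Pi|$.

The proof is in Appendix C. The theorem covers multi-armed, linear, Lipschitz, kernel, and concave-reward bandits with Bernoulli feedback. When $|\Pi|$ is polynomial in $K$, it determines the frontier above $\sqrt K+C$ within a factor $O(\log^3K)$ at every budget, including zero.

## VII. Explicit Frontiers for CVaR-RLHF

Consider the following two-step problem with the logistic link. With probability $1-\alpha$, the episode is routine and has known reward $\frac12$. With probability $\alpha$, it reaches a critical state, where the action $z\in\mathcal A$ earns $\frac12\langle\theta,z\rangle$. The unknown $\theta$ ranges over the unit ball of $\mathbb R^d$, which also contains $\mathcal A$. Only labels can be corrupted. The critical episodes form the lower tail, so $J_\theta(z)=\frac12+\frac12\langle\theta,z\rangle$.

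**Theorem VII.1 (Ball and orthogonal actions).** Let $d\ge2$, $K\ge\max\{10,1/\alpha\}$, and $\rho\ge d\sqrt{K/\alpha}$.

(a) Let $\mathcal A$ be a finite $(1/K)$-net of the unit ball that contains $0$ and $e_1$. One algorithm satisfies, with high probability and under every budget $C$,
$$\operatorname{Regret}(K)=\widetilde O\Big(\rho+\frac{dC^2}{\alpha^2\rho}\Big).$$
Conversely, every attainable profile with $R(0)\le\rho$ satisfies $R(C)+\rho\gtrsim\min\{K,\ dC^2/(\alpha^2\rho)\}$.

(b) Let $\mathcal A=\{0,e_1,\dots,e_d\}$. Every attainable profile with $R(0)\le\rho$ satisfies $R(C)+\rho\gtrsim K$ once $C$ exceeds a universal multiple of $\alpha\rho/d$.

The proof is in Appendix D. Given the budget guess $\alpha\rho/d$, the algorithm of [1] has regret $\widetilde O(\rho)$ whenever the guess is valid. Part (b) shows that this is essentially the best possible on orthogonal actions.

The ball allows much more. Taking $\rho=d\sqrt{K/\alpha}$ in part (a) gives
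$$\widetilde O\Big(d\sqrt{\frac K\alpha}+\frac{C^2}{\alpha^{3/2}\sqrt K}\Big),$$
which moves the threshold for linear regret from $(\alpha K)^{1/2}$ to $(\alpha K)^{3/4}$ flips. If $C$ is known, optimizing $\rho$ gives a corruption term $\sqrt d\,C/\alpha$ in place of $dC/\alpha$.

## VIII. Conclusion

We have characterized the regret guarantees available against a strong adversary with an undisclosed budget. They are governed by a one-round condition on pairs of budgets. A matching algorithm increases its exploration only after proving that the corruption exceeds its current estimate.

The results are statistical, and the algorithm is not computationally efficient. They do not resolve regret below the evaluation term. For general classes and small budgets, a factor $\log|\mathcal M|$ separates the bounds, as it does in the clean theory [14].

## Appendix A: Proofs for the Divergence and the Model

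### A. Proof of Lemma II.1

*Part (a).* The first inequality follows from $p+q\ge|p-q|$. With $t=\|p-q\|_1$, Cauchy–Schwarz gives $t^2\le h(2L+Ct)$, which implies the second.

*Part (b) for one coordinate.* Let $U=\{o:C|p-q|>L(p+q)\}$. Bounding each denominator by twice its larger term gives
$$\sum_U|p-q|\le2Ch,\qquad\sum_{U^c}(\sqrt p-\sqrt q)^2\le\sum_{U^c}\frac{(p-q)^2}{p+q}\le2Lh.$$
The entries of $(p-q)\mathbf 1_{U^c}$ have a sum of magnitude at most $2Ch$. Shrink the entries that have the sign of this sum by a common factor until the sum is zero, and add the result to $q$. This gives a distribution $p'$ that lies entrywise between $p$ and $q$ and equals $q$ on $U$. Hence $\|p-p'\|_1\le4Ch$ and $D_{\rm H}^2(p',q)\le2Lh$.

*Part (b) for pairs.* Apply this construction to each $(P_x,Q_x)$ and keep the marginal $P_X$. The $\ell_1$ bound follows by averaging. The triangle inequality through the law with marginal $P_X$ and conditionals $Q_x$ gives
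$$D_{\rm H}^2(P',Q)\le2\,\mathbb E_{P_X}D_{\rm H}^2(P'_x,Q_x)+2D_{\rm H}^2(P_X,Q_X)\le4LD.\qquad\blacksquare$$

### B. Proof of Proposition III.2

Let $\psi$ be the inverse of $\sigma$ on $[-\frac12,\frac12]$, extended by constants. It is $(1/\kappa)$-Lipschitz, and $\kappa\le1$. For any law $P$ of a trajectory and a label, set $r_P(\tau)=\psi(P(\text{label}=1\mid\tau))$ and $F(P)=\frac12+\operatorname{CVaR}^P_\alpha(r_P)$. This agrees with the value on models.

Let $P''$ combine the trajectory law of $P$ with the conditional label law of $Q$. In both distances, $P''$ is at least as close to $Q$ as $P$ is. Its distance from $P$ is therefore at most twice that between $P$ and $Q$.

*Changing the reward.* Every envelope in (1) satisfies $\zeta\le1/\alpha$ and $\mathbb E\zeta^2\le1/\alpha$. Thus
$$|F(P)-F(P'')|\le\min\Big\{\frac{\|r_P-r_Q\|_{L^1(P)}}\alpha,\frac{\|r_P-r_Q\|_{L^2(P)}}{\sqrt\alpha}\Big\}\le\min\Big\{\frac{\|P-Q\|_1}{\kappa\alpha},\frac{2D_{\rm H}(P,Q)}{\kappa\sqrt\alpha}\Big\}.$$

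*Changing the trajectory law.* The map $u\mapsto(1-u/\alpha)^+$ is $(1/\alpha)$-Lipschitz in $u$ and $(2/\sqrt\alpha)$-Lipschitz in $\sqrt u$. The integral in (1) gives
$$|F(P'')-F(Q)|\le\min\{\|P-Q\|_1/\alpha,\ 2D_{\rm H}(P,Q)/\sqrt\alpha\}.$$
Adding the two bounds proves the claim. $\blacksquare$

## Appendix B: Proofs for Finite Classes

### A. Proof of Lemma IV.1

*Unmasked sets.* Put $\rho=R(c)$, and suppose that a nonempty set $\mathcal N$ is not $B$-masked. Then the convex hull of the vectors
$$\big(D_{L,B}(M,Q;\pi)-1/n-g_Q(\pi)/\rho\big)_{\pi\in\Pi},\qquad M\in\mathcal N,$$
misses the nonpositive orthant. A separating hyperplane gives a distribution $p$ with $D_{L,B}(M,Q;p)\ge1/n+g_Q(p)/\rho$ for all $M\in\mathcal N$.

Let $\nu$ follow $p$ with probability $(1+ng_Q(p)/\rho)^{-1}$ and play $\pi_Q$ otherwise. Then $g_Q(\nu)\le\rho/n$, and $D_{L,B}(M,Q;\nu)\ge1/n$ on $\mathcal N$. If $\mathcal N$ is empty, playing $\pi_Q$ has both properties.

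*The alternative.* If $\mathcal M$ is not $c$-masked, this construction is an audit. Otherwise, for each grid point $C\ge c$, consider
$$\mathcal N_C=\{M\in\mathcal M:J_M^\star>J_Q^\star+R(C)/n\}.$$
If a prior $\mu$ showed $\mathcal N_C$ to be $C$-masked, then $\Delta=\min_{\operatorname{supp}\mu}J_M^\star-J_Q^\star$ would be feasible with $n\Delta>R(C)$. This contradicts (4). The construction therefore applies to each $\mathcal N_C$, and the average of these at most $m$ designs is a certificate. $\blacksquare$

### B. Proof of Lemma IV.2

*One coordinate.* For distributions $p,q$, put $h=h_{L,c}(p,q)$ and
$$s=\frac{L(p-q)}{L(p+q)+c|p-q|},\qquad b=\frac{s-\mathbb E_qs}8.$$
Then $|s|\le L/(L+c)$, $|b|\le\frac14$, $\mathbb E_qb=0$, and $\mathbb E_pb=Lh/8$. Also,
$$\mathbb E_pb^2\le\frac1{32}\sum_o(p+q)s^2\le\frac{Lh}{32}.$$
Since $1/(1+b)\le1-b+2b^2$, we obtain $\mathbb E_p[1/(1+b)]\le1-Lh/16$. Moreover, $\log(1+b)$ varies by at most $\frac43\cdot\frac{2L}{8(L+c)}=\frac L{3(L+c)}$.

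*Pairs.* Fix $\pi$. Construct $b^X$ from the $x$-marginals of $M(\pi)$ and $Q(\pi)$ with budget $0$. Construct $b_x$ from their conditionals with budget $c$. The function $\beta=(1+b^X(x))(1+b_x(y))$ lies in $[\frac12,2]$ and satisfies (5).

Let $h^X$ and $h_x$ be the corresponding divergences. Integrating over $y$ first and using $1/(1+b^X)\ge\frac45$ gives
$$\mathbb E_{M(\pi)}\frac1\beta\le1-\frac{Lh^X}{16}-\frac45\cdot\frac{L\,\mathbb Eh_x}{16}\le1-\frac L{20}D_{L,c}(M,Q;\pi).\qquad\blacksquare$$

### C. Proof of Lemma IV.3

For fixed $Q$, the payoff $\mathbb E_{\pi\sim p^Q}\mathbb E_{P(\pi)}\sum_iw_i\beta_i^Q$ is continuous and affine in $P$, and it equals $\sum_iw_i$ at $P=Q$. The references form a compact convex set. Hence there are finitely many $Q$ such that, for each $P$, one of them has payoff below $(1+1/K)\sum_iw_i$. The minimax theorem gives a mixture of these that works for all $P$. $\blacksquare$

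### D. Proof of Lemma V.1

*Total weight.* Condition on the full past, including the adversary's randomness. Given $\pi_k$, the reported observation is independent of $Q_k$ and has law $P(\pi_k)$ for some reference $P$. By Lemma IV.3, the expected final total weight is at most $e|\mathcal I|$. With probability at least $1-\delta/3$, every final weight is therefore at most $3e|\mathcal I|/\delta$.

*Clean bets.* Given the past and $Q_k$, the variable $1/\beta_i^{Q_k}(\pi_k,x_k,y_k)$ has mean $1-\Gamma_{k,i}\le e^{-\Gamma_{k,i}}$. Consequently,
$$\prod_{t\le k}\frac{e^{\Gamma_{t,i}}}{\beta_i^{Q_t}(\pi_t,x_t,y_t)}$$
is a nonnegative supermartingale. With probability at least $1-\delta/3$, its final value is at most $3|\mathcal I|/\delta$ for every $i$.

*Corruptions.* Suppose that the tester has budget $c\ge C/2$. By (5), the product of its clean bets is at most $e^L$ times its final weight. On the two events above,
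$$\sum_k\Gamma_{k,i}\le\log\frac{3|\mathcal I|}\delta+\log\frac{3e|\mathcal I|}\delta+L\le2L.\qquad\blacksquare$$

### E. Proof of Theorem V.2

Assume $L\le K$, since otherwise $\mathsf{Ev}_L\ge K$. Drop the subscript $M^\star$ from $J$ and $g$. Let $c^\star$ be the largest grid point not exceeding $C$, so that $C\le2c^\star$. On the event of Lemma V.1, Lemma IV.2 gives
$$\sum_{k\le K}D_{L,c^\star}(M^\star,Q_k;p_k)\le40.\tag{6}$$
Thus step 2 always finds a budget, $\hat c_k\le c^\star$, and $g_{Q_k}(\nu_k)\le R(c^\star)/n_k$.

*Pessimistic forecasts are rare.* Define
$$I_k=\mathbf 1\{J^\star>J^\star_{Q_k}+R(c^\star)/n_k\}.$$
Fix an epoch $j$, and write $n=2^j/(800m)$.

An audit with $\hat c_k=c$ increases every load $\Lambda_{(M,c)}$ by at least $7/(8n)$. Just before the last such audit in the epoch, one of these loads is at most $40$. Hence the epoch has at most $1+46n$ audits for each $c$.

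A certificate with $I_k=1$ contributes at least $7/(8mn)$ to (6), so the epoch has at most $46mn$ of them. Therefore
$$\sum_{k\in\text{epoch }j}I_k\le m+92mn\le m+2^j/8.\tag{7}$$

*One episode.* We have
$$g(\nu_k)=J^\star-J^\star_{Q_k}+g_{Q_k}(\nu_k)+(J_{Q_k}-J)(\nu_k).$$
When $I_k=1$, we use $J^\star_{Q_k}\ge J_{Q_k}(\bar p_k)$. Since $g(p_k)\le g(\nu_k)+g(\bar p_k)/8$, in both cases
$$g(p_k)\le\Big(\frac18+I_k\Big)g(\bar p_k)+\frac{2R(c^\star)}{n_k}+\varepsilon_k,\tag{8}$$
where
$$\varepsilon_k=(J_{Q_k}-J)(\nu_k)-I_k\,(J_{Q_k}-J)(\bar p_k).$$
The inequality $\nu_k+\bar p_k\le8p_k$, together with (2) and (6), yields
$$\sum_{k\le K}\varepsilon_k\lesssim\mathsf{Ev}_L(C).\tag{9}$$

*Contraction across epochs.* Let $S_j$ be the sum of $g(p_k)$ over epoch $j$. For $j\ge1$, we have $g(\bar p_k)=S_{j-1}/2^{j-1}\le1$ throughout epoch $j$. Equations (7) and (8) give
$$S_j\le\tfrac12S_{j-1}+m+1600mR(C)+\sum_{k\in\text{epoch }j}\varepsilon_k.$$
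Sum over the at most $m$ epochs, and use $S_0\le1$, $|\varepsilon_1|\le2$, $m^2\lesssim\sqrt K$, and (9). This gives
$$\sum_kg(p_k)\lesssim m^2R(C)+\mathsf{Ev}_L(C).$$

*Realized regret.* Since $e^t\le1+2t$ on $[0,1]$, the process $\exp\sum_{t\le k}(g(\pi_t)-2g(p_t))$ is a supermartingale. With probability at least $1-\delta/3$,
$$\operatorname{Regret}(K)\le2\sum_kg(p_k)+\log(3/\delta).$$
Finally, $\log(3/\delta)\le L\le\sqrt{KL}$. $\blacksquare$

### F. Proof of Lemma V.3

Write $D(\pi)=D_{1,B}(M,Q;\pi)$, and let $M'(\pi)$ be the law from Lemma II.1(b). Call episode $k$ *active* if $\sum_{t\le k}D(\pi_t)\le\lambda$.

*The attack.* In each active episode, the adversary turns $M(\pi_k)$ into $M'(\pi_k)$ by a maximal coupling of the conditional laws of $y$. This changes $y_k$ with probability at most $2BD(\pi_k)$, so the expected number of changes is at most $2B\lambda$. The adversary gives up if a $(B+1)$st change is required. By Markov's inequality, this has probability at most $2\lambda$.

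*Indistinguishability.* Consider the hybrid run that draws from $M'$ in active episodes and from $Q$ afterward. On $\mathcal E$, all episodes up to $T$ are active. Thus $\mathcal E$ has the same probability under the hybrid as under the attack with no cap on changes.

Fix the learner's random seed. We claim that, from any history with remaining allowance $\lambda'\ge0$, the continuations of the hybrid and of the $Q$-run have affinity $1-D_{\rm H}^2/2\ge1-2\lambda'$. If the next decision has $D(\pi)>\lambda'$, the continuations coincide. Otherwise, backward induction bounds their affinity from below by
$$(1-2D(\pi))\big(1-2(\lambda'-D(\pi))\big)\ge1-2\lambda'.$$
The two runs are therefore within total variation $2\sqrt\lambda$. Averaging over the seed completes the proof. $\blacksquare$

### G. Proof of Theorem V.4

Put $\rho=\bar R(c)$. Suppose that some triple $(Q,n,\Delta)$ with $n\Delta>\bar R(C)$ is feasible. Let $\mu_0$ and $\mu_1$ be the priors in its two masking conditions. Set $\epsilon=2^{-13}$, $\lambda=2^{-8}$, and $u(\pi)=1/n+g_Q(\pi)/\rho$. Since $\Delta\le1$, both $n$ and $\rho$ are at least $2^{18}$, and so $u\le\epsilon$.

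*The learner explores or waits.* Let $T$ be the first episode with $\sum_{k\le T}u(\pi_k)\ge\epsilon$. Then $T\le K$ because $n\le K$, and the sum is at most $2\epsilon$. At least one of the events
$$\mathcal E_0=\Big\{\sum_{k\le T}g_Q(\pi_k)\ge\frac{\epsilon\rho}2\Big\},\qquad\mathcal E_1=\Big\{T\ge\frac{\epsilon n}2\Big\}$$
always occurs. Choose $i$ with $\mathbb Q(\mathcal E_i)\ge\frac12$. Let $B=c$ if $i=0$, and $B=C$ if $i=1$.

*Choice of model.* Define
$$W_M=\sum_{k\le T}\big[D_{1,B}(M,Q;\pi_k)+D_{1,B}(M,Q;\pi_Q)\big].$$
By (3) and $u(\pi_Q)\le u(\pi_k)$, we have $\mathbb E_{M\sim\mu_i}W_M\le4\epsilon$ on every path. Some $M\in\operatorname{supp}\mu_i$ therefore has $\mathbb E_{\mathbb Q}W_M\le4\epsilon$, and hence $\mathbb Q(W_M>\lambda)\le\frac18$.

The event $\mathcal E=\mathcal E_i\cap\{W_M\le\lambda\}$ has $\mathbb Q(\mathcal E)\ge\frac38$. Under $M$ and the adversary of Lemma V.3, its probability is at least $\frac38-\frac1{128}-\frac18>\frac15$.

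*Regret on $\mathcal E$.* Equation (2) gives
$$\sum_{k\le T}\big(|J_M-J_Q|(\pi_k)+|J_M-J_Q|(\pi_Q)\big)\le9\,\mathsf{Ev}_1(B).$$
If $i=0$, comparison with $\pi_Q$ shows that the regret under $M$ is at least $\epsilon\rho/2-9\,\mathsf{Ev}_1(c)$. If $i=1$, then $J_M^\star\ge J_Q^\star+\Delta$, so the regret is at least $\epsilon n\Delta/2-9\,\mathsf{Ev}_1(C)$. In either case it is at least
$$16\big(R(B)+\mathsf{Ev}_1(B)\big)-9\,\mathsf{Ev}_1(B)>R(B).$$
The algorithm thus fails to meet $R$ at $B$, a contradiction. $\blacksquare$

### H. Proof of Corollary V.5

Statement 1 clearly implies statement 2. Statement 2 implies statement 3 by Theorem V.4, since $\bar R\le2^{19}R$. Now suppose that $R'=2^{19}R$ is $1$-compatible.

*General case.* We have $D_{1,B}\le LD_{L,B}$. A set masked at $(Q,n,L\rho)$ with parameter $L$ is therefore masked at $(Q,n/L,\rho)$ with parameter $1$. Thus $\Phi_L(L\rho;c,C)\le L\,\Phi_1(\rho;c,C)$, and $LR'$ is $L$-compatible. Apply Theorem V.2 and use $\mathsf{Ev}_L\le L\,\mathsf{Ev}_1$.

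*Known law of $x$.* Write $B^+=\max\{B,C_0\}$. The marginal term of the divergence vanishes, so Lemma II.1(a) gives
$$D_{1,B^+}\le\frac{BD_{L,B}+\sqrt{KL}\,(D_{L,B}+1/K)}{B^+}\le2D_{L,B}+\frac1K.$$
As above, $\Phi_L(3\rho;c,C)\le3\,\Phi_1(\rho;c^+,C^+)$. Hence $C\mapsto3R'(C^+)$ is $L$-compatible. Apply Theorem V.2 and use $\mathsf{Ev}_L(C)\le3\,\mathsf{Ev}_1(C^+)$. $\blacksquare$

### I. Proof of Proposition V.6

Take $x$ constant. A model is a bit $b$ together with a key $j\in\{1,\dots,K\}$. Decision $0$ has value $b$ and reports $b$. With probability $K^{-1/2}$ it also reports $j$. Decision $i\in\{1,\dots,K\}$ has value $\frac12$, and it reports $b$ if $i=j$ and a blank otherwise. Assumption III.1 holds when $F_0$ is the probability of reporting the bit $1$.

*Part (a).* Play decision $0$ for $2\sqrt K$ episodes, and record the first report $(\hat b,\hat j)$ that contains a key. Then play decision $0$ if $\hat b=1$ and decision $\hat j$ otherwise, for as long as the bit $\hat b$ is reported. If no key appears or this check fails, play decision $0$ another $2C+1$ times and act on the majority bit.

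Without corruption, the majority vote is avoided with probability at least $1-e^{-2}>\frac45$. With corruption, every suboptimal episode that passes the check is corrupted. Both bounds follow.

*Part (b).* Let $Q$ report the bit $0$ and no key under decision $0$, and a blank under every other decision. Let $\mu_b$ be uniform on the models with bit $b$. Take $c=K^{1/4}$ for $\mu_0$ and $C=K^{3/4}$ for $\mu_1$.

By Lemma II.1(a), both prior-averaged divergences are at most $1/K$ at decisions $i\ge1$. At decision $0$, where $g_Q=\frac12$, both are at most $2K^{-3/4}$. Thus $n=K$ and $\Delta=\frac12$ are feasible whenever $\rho\le K^{3/4}/4$. Theorem V.4 gives the claim. $\blacksquare$

## Appendix C: Proof of Theorem VI.1

Cover $\mathcal M$ by the nonempty *cells*
$$\Big\{M\in\mathcal M:\ J_M^\star=J_M(\pi)\in\Big[\frac{t-1}K,\frac tK\Big]\Big\},\qquad\pi\in\Pi,\quad1\le t\le K.$$
Each cell $\mathcal C$ is compact and convex. Put $v(\mathcal C)=\min_{M\in\mathcal C}J_M^\star$. We run Algorithm 1 with two testers for each pair $(\mathcal C,c)$, so $|\mathcal I|\le2mK|\Pi|$. Lemmas IV.1, IV.3, and V.1 do not require $\mathcal M$ to be finite. As before, assume $L\le K$.

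*Cell testers.* The $c$-bets against $Q$ form a compact convex set. The quantity $\mathbb E_{\pi\sim p^Q}\mathbb E_{M(\pi)}[1/\beta]$ is convex in $\beta$ and affine in $M$. By Lemma IV.2 and the minimax theorem, one bet makes it at most
$$1-\frac L{20}\inf_{M'\in\mathcal C}D_{L,c}(M',Q;p^Q)$$
for all $M\in\mathcal C$. The first tester uses this bet, and its load increases by the displayed infimum. In step 2, the minimum is now taken over cells.

*Evaluation testers.* Let $I=\mathbf 1\{v(\mathcal C)>J_Q^\star+R(c)/n_k\}$ and $\chi=(\nu^Q-I\bar p_k)/p^Q$, so that $|\chi|\le8$. The second tester uses
$$\beta=1+\eta\,\chi(\pi)\big(J_Q(\pi)-f_\pi(x,y)\big),\qquad\eta=\frac L{32(L+c+\sqrt{KL})}.$$
This function has mean one under $Q(\pi)$ and satisfies $|\beta-1|\le\frac14$. For fixed $\pi$, its logarithm varies by at most $32\eta/3$. It is therefore a $c$-bet.

*Regret.* Follow the proof of Theorem V.2 with a cell $\mathcal C^\star\ni M^\star$, and define $I_k$ with $v(\mathcal C^\star)$ in place of $J^\star$. Lemma V.1 keeps the load of $(\mathcal C^\star,c^\star)$ at most $40$. An audit charges every cell, and a certificate with $I_k=1$ charges every model of $\mathcal C^\star$. Hence (7) holds, and (8) holds with an additional $1/K$.

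The evaluation tester of $(\mathcal C^\star,c^\star)$ has gain at least $\eta\varepsilon_k-128\eta^2$, by the inequality $1/(1+b)\le1-b+2b^2$. Lemma V.1 then gives
$$\sum_k\varepsilon_k\le\frac{2L}\eta+128K\eta\lesssim\sqrt{KL}+C.$$
This is (9). The rest of that proof, and the proof of Corollary V.5, are unchanged. $\blacksquare$

## Appendix D: Proof of Theorem VII.1

Here $x$ has known law, $\frac15\le\sigma'\le\frac14$ on the reward range, and $\mathsf{Ev}_L(C)=20\sqrt{KL/\alpha}+10C/\alpha$. Write $M_\theta$ for the model with parameter $\theta$.

### A. Upper Bound on the Ball

We first show that, for any finite parameter set, any $c\le C$, and any $\rho'\ge64\,\mathsf{Ev}_L(c)$,
$$\Phi_L(\rho';c,C)\le\max\Big\{\rho',\ \frac{a_0d}{\rho'}\Big(\frac{C^2}{\alpha^2}+\frac{KL}\alpha\Big)\Big\},\tag{10}$$
where $a_0$ is universal. Take a feasible triple $(Q,n,\Delta)$ with priors $\mu_0,\mu_1$, and put
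$$\eta=\frac{\rho'}n\ge\frac{64}K,\qquad\theta_0=\mathbb E_{\mu_0}\theta,\qquad r=\|\theta_0\|,\qquad\gamma=\frac C{\alpha n}+\sqrt{\frac L{\alpha n}}.$$
We may assume $\Delta>\eta$, since otherwise $n\Delta\le\rho'$.

*The reference is nearly linear.* Equations (2) and (3) give $|J_{\theta_0}(z)-J_Q(z)|\le(\eta+g_Q(z))/8$. It follows that $|J^\star_{\theta_0}-J^\star_Q|\le\eta/8$, and that $g_{\theta_0}(z)\le\eta$ implies $g_Q(z)\le2\eta$. Every $\theta\in\operatorname{supp}\mu_1$ therefore satisfies
$$\|\theta\|\ge r-1/K-\eta/4+2\Delta\ge r+\Delta.\tag{11}$$

*Near-optimal actions reveal little.* If $g_{\theta_0}(z)\le\eta$, the right side of (3) is at most $3/n$. Let $q$ be the label mean under $Q$ on the critical trajectory. Lemma II.1(a) and Jensen's inequality give, under both priors,
$$2\,\mathbb E\big|\sigma(\langle\theta,z\rangle/2)-q\big|\le3\gamma.$$
With $\xi=\theta-\theta_0$, the triangle inequality and $\sigma'\ge\frac15$ imply $\mathbb E_{\mu_1}|\langle\xi,z\rangle|\le30\gamma$. Rounding to the net extends this to
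$$\mathbb E_{\mu_1}|\langle\xi,z\rangle|\le32\gamma\qquad\text{whenever }\|z\|\le1\text{ and }r-\langle\theta_0,z\rangle\le\eta.\tag{12}$$

*Geometry.* Write $\theta_0=rv_0$ with $\|v_0\|=1$. Decompose $\xi=\xi_0v_0+\xi_\perp$ with $\xi_\perp\perp v_0$, and set $t=\sqrt{\eta/(r+\Delta)}\le1$.

Apply (12) to $v_0$ and to $\sqrt{1-t^2}\,v_0\pm tv$ for unit vectors $v\perp v_0$. For uniform $v$ we have $\mathbb E_v|\langle\xi,v\rangle|\ge\|\xi_\perp\|/\sqrt{2d}$. Hence
$$\mathbb E_{\mu_1}\big[|\xi_0|+t\|\xi_\perp\|\big]\lesssim\sqrt d\,\gamma.$$
By (11), either $|\xi_0|\ge\Delta/2$ or $\|\xi_\perp\|^2\ge\frac34\Delta(r+\Delta)$. In both cases $|\xi_0|+t\|\xi_\perp\|\ge\frac12\sqrt{\Delta\eta}$. Thus $\Delta\eta\lesssim d\gamma^2$, which proves (10).

*The profile.* Use a $(\delta/K)$-net of parameters, so that $L=O(d\log(K/\delta))$. Put $\rho_0=\max\{\rho,\sqrt{dKL/\alpha}\}=\widetilde O(\rho)$ and
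$$R(C)=a\Big(\rho_0+\frac{dC^2}{\alpha^2\rho_0}\Big).$$
For a large universal constant $a$, we have $R(c)\ge64\,\mathsf{Ev}_L(c)$, and (10) shows that $R$ is $L$-compatible. Theorem V.2 now applies to every parameter in the net.

For any other parameter, the clean labels can be coupled with those of the nearest net point so that all $K$ agree with probability at least $1-\delta$. The two regrets then differ by at most one.

### B. Lower Bounds

Let $\rho'=\bar R(0)$, so that $\rho'\le a_1\rho$ for a universal $a_1$. In both parts we take $Q=M_{\theta_0}$, which makes the first masking condition hold with $c=0$. For $C\ge1$, Lemma II.1(a) gives
$$D_{1,C}(M_\theta,Q;z)\le\frac{\alpha|\langle\theta-\theta_0,z\rangle|}{4C}.\tag{13}$$

*The ball.* Take $\theta_0=e_1/2$, and let $\mu_1$ be uniform on $\{(e_1+e_i)/2:2\le i\le d\}$. Since $K\ge10$, we may take $\Delta=1/20$. Let $z_\perp=(z_2,\dots,z_d)$. The average of (13) is at most $\alpha\|z_\perp\|/(4C\sqrt{2d})$. Also $g_Q(z)=(1-z_1)/4\ge\|z_\perp\|^2/8$, so
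$$\frac1n+\frac{g_Q(z)}{\rho'}\ge\frac{\|z_\perp\|}{\sqrt{2n\rho'}}.$$
Hence $n=\min\{K,dC^2/(\alpha^2\rho')\}$ is feasible. With $X_C=dC^2/(\alpha^2\rho)$, Theorem V.4 gives
$$R(C)+\rho+C/\alpha\gtrsim\min\{K,X_C\}.$$

If $X_C\le K$, the term $C/\alpha\le\sqrt{\rho X_C}$ is absorbed by the arithmetic–geometric mean inequality. Otherwise, let $C'$ be the largest integer with $X_{C'}\le K$. The hypotheses give $C'\ge1$, so $X_{C'}\ge K/4$. The claim then follows from $R(C)\ge R(C')$.

*Orthogonal actions.* Take $\theta_0=e_1/4$, and let $\mu_1$ be uniform on $\{e_1/4+e_i/2:2\le i\le d\}$, so that $\Delta=\frac18$. The divergence vanishes at $0$ and $e_1$. At every other action, $g_Q=\frac18$ and the average of (13) is $\alpha/(8C(d-1))$.

Thus $n=K$ is feasible at the budget $C_1=\lceil a_1\alpha\rho/(d-1)\rceil$. We have $C_1\lesssim\alpha\rho/d$ because $\alpha\rho/d\ge1$, and so $\mathsf{Ev}_1(C_1)\lesssim\rho$. Theorem V.4 and monotonicity give $R(C)+\rho\gtrsim K$ for all $C\ge C_1$. $\blacksquare$
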